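# How much must a scheduler profile? A linear–quadratic gap for learning interference on shared GPUs

Claude

*Autonomous unpublished manuscript*

**Abstract** Models that share a GPU slow one another down, and there are too many co-locations to profile them all. We study how many measurements are needed to come within a factor $\alpha$ of the best co-location, up to a fixed additive error. A GPU holds at most $k$ equal-sized replicas from a catalog of $J$ models, with repetitions allowed and $k$ fixed. The interference is an unknown member of a known class, which need only be closed under nonnegative combinations and relabeling. For every such class and every $\alpha$, the number of measurements is zero, $\widetilde\Theta(J)$, or $\Omega(J^2)$. A subquadratic method exists exactly when a linear latency model with suitably weighted coefficients attains the same factor. There is no further gap: over all capacities and classes, the exponents of $J$ are dense in $[2,\infty)$. The linear model gives an online scheduler under long-term constraints. For classes with bounded slowdown and horizons from $J$ to a small multiple of $J^2$, the minimax $\alpha$-regret is $\widetilde\Theta(\sqrt{JT})$, $\widetilde\Theta(J^{1/3}T^{2/3})$ or $\Theta(T)$, except possibly at one value of $\alpha$. We also compute the exact threshold for several standard interference models.

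**Keywords** edge AI, interference, GPU, profiling, online learning, query complexity

## 1 Introduction

Edge providers run several deep neural networks on one GPU, and the latency of each depends on its neighbors. Ji et al. [1] observe that the combinations are too numerous to profile. They schedule instead with a linear latency model whose coefficients are revealed after each decision. Their analysis treats these coefficients as independent of the placement, so the benchmark is not charged for the interference that it would itself cause. As a next step, they propose learning a pairwise interference matrix.

This leaves a basic question open. *When is a linear model enough under real interference, and how much measurement does anything better require?* An answer must overcome three difficulties.

First, no closed form for interference is known, so a useful theorem cannot be tied to one functional form. Second, a scheduler may probe adaptively and compute arbitrarily, so the failure of one linear method says little about other methods. Third, an online scheduler pays for its measurements in live traffic while its workload changes.

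Existing studies treat particular cases. Exact regret rates are known when the cost is a known function of a sum [2], and optimal ratios are known for several submodular classes [3–6]. General linearization frameworks give sufficient conditions for learning [7, 8].

We answer the question for GPUs that hold a fixed number of equal-sized replicas, repetitions allowed, and for every interference class closed under nonnegative combinations and relabeling. Call $d$ the *profiling exponent* if about $J^d$ measurements are needed to reach a given ratio, up to a fixed additive error. Our main result is that the closure of the set of all profiling exponents is

$$\{0,1\}\cup[2,\infty).$$

The exponent is at most one exactly when a finite list of weights, which we call a certificate, satisfies a linear inequality (Theorem 1). Otherwise every algorithm needs a constant fraction of the runs that profiling all pairs would take. Above two, fractional exponents occur densely (Theorem 2).

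We then turn each certificate into an online scheduler (Theorem 3). Under bounded slowdown we classify the minimax regret at subquadratic horizons, apart from one boundary ratio (Theorem 4). Finally, we compute thresholds for concrete classes (Theorem 5). For one natural class at large capacity $k$, the exponent jumps from at most one to $\Omega(k)$ (Theorem 6).

Section 2 gives the model, Section 3 the algorithm, and Section 4 the analysis. Section 5 treats concrete classes, Section 6 discusses related work, and Section 7 concludes.

## 2 System model and problem formulation

### 2.1 Placement-dependent latency

Fix a capacity $k\ge2$ and a catalog $\mathcal J$ of $J\ge2$ models. A *placement* of size $s\le k$ is a tuple $x\in\mathcal J^s$. Its empirical distribution is $\bar x=\frac1s\sum_l\mathbf e_{x_l}$.

Repetitions are allowed, as in the measurements of [1, Section 2.1], and all replicas take equal space. The integer program of [1] instead has binary placements and unequal sizes.

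A *profile* $c$ gives a latency $c_l(x)\ge0$ to each position $l$ of each placement. Permuting the positions permutes the latencies. The total latency is $f(x)=\sum_lc_l(x)$, and the profile is *normalized* if $f\le1$.

**Definition 1.** An *interference class* $\mathcal C$ specifies a nonempty set of profiles for every finite catalog, with two properties.

1. It is closed under nonnegative linear combinations.
2. If $c\in\mathcal C$ is defined on $\mathcal J$ and $\varphi:\mathcal J'\to\mathcal J$ is any map, then $c\circ\varphi\in\mathcal C$.

The first property lets delays from separate bottlenecks add. The second says that names carry no information and that two models may behave alike. Any family of profiles generates a class. Taking $c_l=f/s$ covers systems that report only total latency.

Write $f^{\rm solo}(x)=\sum_lf(x_l)$ for the sum of the standalone latencies. A class has *bounded slowdown* if, for some $\gamma$, all its profiles satisfy $f^{\rm solo}\le f\le\gamma f^{\rm solo}$. We assume this only where stated.

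### 2.2 Edge inference system

**Decisions and costs.** There are $I$ servers and $T$ slots. In slot $t$ the scheduler chooses a placement for each server and a scaled dispatch vector $v_t\in[0,1]^n$. Server $i$ incurs the total latency of a normalized profile $c_{i,t}\in\mathcal C$. There are also three *side costs*:

- an error cost $a_{i,j,t}\in[0,1]$ for each replica of model $j$;
- an arbitrary occupancy cost $e_{i,t}(s)\in[0,1]$, covering energy and idle capacity;
- a dispatch cost $\langle\sigma_t,v_t\rangle$, with $\sigma_t\in[0,1]^n$.

**Constraints.** Encode a placement as a distribution on $\mathcal A=\{\rm off\}\cup([k]\times\mathcal J)$. The empty placement has all its mass on "off". A placement of size $s$ has mass $\bar x_j$ on $(s,j)$. Let $M_t$ collect these encodings and $v_t$, so that

$$M_t\in\widetilde{\mathcal M}:=\Delta(\mathcal A)^I\times[0,1]^n.$$

Replica counts and server activation are linear in $M_t$. The long-term constraints are given by $g_t(M)=AM+r_t$, with a fixed number of rows and bounded entries. Constraints $C_1$–$C_4$ of [1] have this form.

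**Feedback.** All inputs are fixed in advance, and $A$ is known. After slot $t$ the scheduler learns $e_{i,t}$, $\sigma_t$ and $r_t$. For deployed models only, it receives observations $\hat c_l,\hat a_j\in[-1,1]$ whose conditional means are the true values.

### 2.3 Problem formulations

Fix $\mathcal C$ and $\alpha\ge1$. Algorithms know both and may be adaptive and randomized. Hidden constants may depend on $\mathcal C,k,\alpha,I,n$ and the constraint bounds. They do not depend on $J$, $T$ or the path length $P$ below.

**Profiling.** A normalized $c\in\mathcal C$ is unknown, and a size $s\in[k]$ is given. A *run* deploys any placement and returns its exact latencies. The algorithm must output $X\in\mathcal J^s$ with

$$\mathbb Ef(X)\le\alpha\min_{x\in\mathcal J^s}f(x)+\varepsilon .$$

Let $Q(J,\varepsilon)$ be the least number of runs that suffices for all $c$ and $s$. The profiling exponent is

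$$\mathrm{ex}(\mathcal C,\alpha)=\inf\{d\ge0:\ Q(J,\varepsilon)=O(J^d)\text{ for each fixed }\varepsilon>0\}.$$

**Online scheduling.** A comparator is a fixed sequence of decisions $M_t^*$ with $g_t(M_t^*)\le0$ and $\sum_t\|M^*_{t+1}-M^*_t\|_1\le P$, where $P$ is known. Define

$$\mathrm{Reg}_\alpha=\mathbb E\sum_t\big[\mathrm{Lat}_t(M_t)+\mathrm{Side}_t(M_t)\big]-\sum_t\big[\alpha\,\mathrm{Lat}_t(M^*_t)+\mathrm{Side}_t(M^*_t)\big],$$

$$\mathrm{Fit}=\Big\|\big[\mathbb E\textstyle\sum_tg_t(M_t)\big]^+\Big\|.$$

Here Lat and Side are the total latency and total side cost. Each sequence pays for its own interference, and $\alpha$ multiplies only latency.

## 3 Online algorithm design

### 3.1 Certificate mechanism

A *pattern* $b$ of size $s$ is a partition of $[s]$ into blocks. Given a distribution $y$ on models, draw $Y_B\sim y$ independently for each block $B$, and put $Y_B$ in every position of $B$. Let $F_b(y)$ be the expected total latency.

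A *probe* is a triple $q=(b,B,l)$ consisting of a pattern of any size up to $k$, one of its blocks, and a position. Let $G_q(j;y)$ be the expected latency at position $l$ when $Y_B$ is forced to equal $j$. Put

$$D_q(y,x)=\langle G_q(\cdot\,;y),\ \bar x-y\rangle .$$

**Definition 2.** An *$\alpha$-certificate for size $s$* consists of a distribution $\pi$ on patterns of size $s$ and real weights $\theta_q$ on probes such that

$$\sum_b\pi_bF_b(y)+\sum_q\theta_qD_q(y,x)\le\alpha f(x)\tag{1}$$

for every catalog, every $c\in\mathcal C$, every $y$, and every $x$ of size $s$. It is

- *blind* if $\theta=0$;
- *in-size* if it uses only probes of size $s$;
- *self-probing* if it uses only probes whose pattern has $\pi_b>0$.

Let $\alpha_1$ be the infimum of the $\alpha\ge1$ at which every size has a certificate. Define $\alpha_2\ge\alpha_1$ in the same way with in-size certificates. Either may be infinite.

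**Core insight.** Set $w_j=\sum_q\theta_qG_q(j;y)$. Inequality (1) bounds the excess over $\alpha f(x)$ by $\langle w,y-\bar x\rangle$. Thus $w$ serves as the vector of posterior coefficients in [1], and its dependence on the decision does no harm.

The number of weights depends only on $k$. Inequality (1) is linear in $c$ and is preserved by relabeling, so it need only be checked on generators of the class.

### 3.2 Sampling and update mechanism

Fix a certificate for each size $s$. We suppress $s$ in $\pi,\theta$ and the quantities derived from them. For $\rho\in[0,1]$ and patterns of all sizes, set

$$\omega_b=k\pi_b+\sum_{B,l}|\theta_{b,B,l}|,\qquad\nu=(1-\rho)\pi+\rho\frac{\omega}{\|\omega\|_1},\qquad h_b=k+\frac{\omega_b}{\nu_b}\quad(\nu_b>0).$$

Let $H$ be the largest $h_b$ over all sizes, and let $L=(1+P)\ln(2JT)$. Take $\rho=0$ if all certificates are self-probing, so that $H=O(1)$. Otherwise take $\rho=\min\{1,(LJ/T)^{1/3}\}$, so that $H=O(1/\rho)$. Finally, set

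$$\eta=\sqrt{L/(JHT)},\qquad\beta=5\eta H .$$

Let $K$ be the Bregman divergence of $\sum_u(M_u+\beta)\ln(M_u+\beta)$, where $u$ ranges over all coordinates.

**Algorithm 1.** Start from any $\widetilde M_1\in\widetilde{\mathcal M}$. In slot $t$, use the dispatch part of $\widetilde M_t$, perform steps 1–3 for each server, and then perform step 4.

1. Let $m$ be the server's part of $\widetilde M_t$, and put $p=(m+\beta)/(1+\beta|\mathcal A|)$. Write $p(s,j)=z_sy^s_j$, where $y^s$ is a distribution.
2. Switch off with probability $p(\rm off)$, and select size $s$ with probability $z_s$. If $s$ is selected, draw $b\sim\nu$ and deploy a placement $X$ sampled from $b$ and $y^s$.
3. Set $\hat\ell({\rm off})=e(0)$, and set $\hat\ell(s',j)=e(s')$ for unselected sizes. For the selected size, with $y=y^s$, set

$$\hat\ell(s,j)=e(s)+\frac1{z_s}\left[\frac{\pi_b}{\nu_b}\sum_l\hat c_l+\sum_{B,l}\frac{\theta_{b,B,l}\hat c_l}{\nu_b}\Big(\frac{\mathbf 1[Y_B=j]}{y_j}-1\Big)+s\hat a_j\frac{\mathbf 1[X_1=j]}{y_j}\right].\tag{2}$$

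4. Let $\hat\ell_t$ collect these vectors and $\sigma_t$. Update

$$\widetilde M_{t+1}=\arg\min\big\{\eta\langle\hat\ell_t,M\rangle+K(M,\widetilde M_t):\ M\in\widetilde{\mathcal M},\ g_t(M)\le0\big\}.$$

Capacity is respected in every slot. Step 4 is a convex program in $O(J)$ variables, which we take to be solved exactly. Importance weighting and projected entropic updates are standard [9, 10].

## 4 Performance analysis

**Theorem 1 (gap).** For every interference class and every $\alpha\ge1$, exactly one of the following holds.

1. Every size has a blind certificate. Then $Q(J,\varepsilon)=0$.
2. Every size has a certificate, but some size has no blind one. Then $Q(J,\varepsilon)=O(J\varepsilon^{-3}\log(J/\varepsilon))$ for $\varepsilon\le1$, and $Q(J,\varepsilon)=\Omega(J)$ for all small $\varepsilon$.
3. Some size has no certificate. Then $Q(J,\varepsilon)=\Omega(J^2)$ for all small $\varepsilon$.

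Case 3 holds exactly when $\alpha<\alpha_1$.

*Proof.* See Section 4.1, via Lemmas 1 and 2 and Theorem 3.

**Theorem 2 (no other gap).** For every rational $d\ge2$ and every $\tau>0$, there are a capacity, a class $\mathcal C$ with slowdown at most 2, and a ratio $\alpha\in(1,2)$ such that

$$d\le\mathrm{ex}(\mathcal C,\alpha)\le d+\tau .$$

Hence the closure of the set of all profiling exponents is $\{0,1\}\cup[2,\infty)$.

*Proof.* See Section 4.2, via Lemma 3. The last sentence also uses Theorem 1.

**Theorem 3 (regret and fit).** For every class and every $\alpha\ge\alpha_1$, Algorithm 1 satisfies

$$\mathrm{Reg}_\alpha,\ \mathrm{Fit}\ \le\ O\big((LJ)^{1/3}T^{2/3}\big).$$

With self-probing certificates, both are at most $O(\sqrt{LJT})$.

*Proof.* See Section 4.3.

**Theorem 4 (three regimes).** Let $\mathcal C$ have bounded slowdown, and fix $\alpha\ge1$. Consider one server, no constraints and $P=0$. There is $\kappa>0$ such that, for $J\le T\le\kappa J^2$, the minimax $\alpha$-regret is as follows.

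| Ratio | Minimax $\alpha$-regret |
|---|---|
| $\alpha<\alpha_1$ | $\Theta(T)$ |
| $\alpha_1\le\alpha<\alpha_2$ | $\widetilde\Theta(J^{1/3}T^{2/3})$ |
| $\alpha>\alpha_2$ | $\widetilde\Theta(\sqrt{JT})$ |

The lower bounds use time-invariant inputs, including side costs. The first holds even with exact observations.

*Proof.* See Section 4.4.

**Meaning of the theorems.** With $o(J^2)$ measurements, no predictor has a better worst-case ratio than a properly weighted linear model. This includes predictors built on a learned pairwise matrix. In the middle regime, the scheduler must also pay to test occupancies that it would not otherwise use.

### 4.1 Proof of Theorem 1

**Lemma 1.** Fix $s$, $\alpha$ and a set $\mathcal Q$ of probes. Exactly one of the following holds.

- There is a certificate whose weights vanish outside $\mathcal Q$.
- There are finitely many triples $(c^r,y^r,x^r)$, with $c^r\in\mathcal C$ and $x^r$ of size $s$, such that

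$$\sum_rD^r_q(y^r,x^r)=0\ \ (q\in\mathcal Q),\qquad\sum_rF^r_b(y^r)>\alpha\sum_rf^r(x^r)\ \ (b\text{ of size }s).\tag{3}$$

*Proof.* Summing (1) over $r$ shows that the two cannot both hold.

Map each triple to the vector

$$\big((D_q(y,x))_{q\in\mathcal Q},\ (F_b(y)-\alpha f(x))_b\big).$$

Finite sums of these vectors form a convex cone $\mathcal K$ in a finite-dimensional space. Let $V$ be its projection on the first factor.

We claim that $V$ is a linear subspace. Let $V_0\subseteq V$ be generated by the triples in which $y$ has full support. For such $y$,

$$\sum_{x\in\mathcal J^s}\Big(\prod_ly_{x_l}\Big)D_q(y,x)=0\quad\text{for every }q,$$

and all the coefficients are positive. So $V_0$ contains the negative of each generator. It is therefore a subspace, and in particular closed. Continuity in $y$ gives $V=V_0$.

If (3) has no solution, then $\mathcal K$ is disjoint from the convex set $\{(0,E):E_b>0\text{ for all }b\}$. Separate the two sets inside the product of $V$ with the second factor. This gives a nonzero pair $(\theta,\pi)$, with $\theta\in V$ and $\pi\ge0$, that is nonpositive on $\mathcal K$.

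If $\pi=0$, then $\theta$ is nonpositive on the subspace $V$, which forces $\theta=0$. Hence $\pi\ne0$, and normalizing gives (1). ∎

A solution of (3) remains one when $\alpha$ increases slightly. Thus $\alpha_1$ and $\alpha_2$ are attained when finite.

**Lemma 2.** Suppose that (3) holds. There is $\delta\in(0,1/2]$ with the following property. On every catalog with $J\ge s$, there are profiles $c^0$ and $c^S$ in $\mathcal C$, one for each $s$-element set $S$, such that:

1. All total latencies are at most $1/(2\alpha)$.
2. $f^0(x)\ge\alpha f^S(S)+\delta$ for every $x$ of size $s$.
3. $c^S(x)=c^0(x)$ if $x$ avoids $S$.
4. $c^S(x)=c^0(x)$ if $x$ contains exactly one distinct member of $S$ and every probe of the size of $x$ lies in $\mathcal Q$.

*Proof.* Scale the profiles in (3) so that $\alpha\sum_r\max f^r\le1/2$. Let $\delta$ be the smallest slack in the inequalities of (3).

Let $\varphi_r$ send each model independently to a sample from $y^r$, and put $c^0=\sum_r\mathbb E[c^r\circ\varphi_r]$. Define $c^S$ in the same way, except that $\varphi_r$ sends the members of $S$ to $x^r_1,\dots,x^r_s$ in uniformly random order. These expectations are finite mixtures, so both profiles lie in $\mathcal C$. Properties 1 and 3 are immediate.

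Given $x$, let $b$ be the pattern that groups positions holding the same model. Then $f^0(x)=\sum_rF^r_b(y^r)$, while $f^S(S)=\sum_rf^r(x^r)$. This gives property 2.

If the only member of $S$ in $x$ occupies block $B$, then

$$c^S_l(x)-c^0_l(x)=\sum_rD^r_{b,B,l}(y^r,x^r).$$

This vanishes under the hypothesis of property 4. ∎

For a fixed placement and uniformly random $S$, union bounds give

$$\Pr[\text{at least one member of }S]\le\frac{k^2}{J},\qquad\Pr[\text{two distinct members of }S]\le\frac{k^4}{J^2}.\tag{4}$$

**Lower bounds.** In case 3, apply the lemmas with $\mathcal Q$ equal to the set of all probes. Run an algorithm with a budget of $N$ runs on $c^0$, and choose $S$ independently.

By (4), the probability $p$ that some run or the output contains two distinct members of $S$ is at most $(N+1)k^4/J^2$. Outside this event, the execution on $c^S$ is identical and the output has the same latency. Averaged over $S$, the expected output latency on $c^S$ is therefore at least

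$$(1-p)\big(\alpha f^S(S)+\delta\big)\ge\alpha f^S(S)+\delta-p/2.\tag{5}$$

For $\varepsilon\le\delta/2$, success requires $p\ge\delta$. Hence $N+1\ge\delta J^2/k^4$.

In case 2, take $\mathcal Q=\varnothing$ and use the first bound in (4). The same argument gives $N+1\ge\delta J/k^2$.

**Upper bounds.** In case 1, draw $b\sim\pi$ and sample a placement with uniform $y$.

In case 2, apply Theorem 3 to one unconstrained server whose only side cost is $e(s')=\mathbf 1[s'\ne s]$. Output the placement of a uniformly random slot. If its size is wrong, replace it by any placement of size $s$. The output's latency is at most that slot's cost, so the additive error is at most

$$\mathrm{Reg}_\alpha/T=O\big((J\ln(2JT)/T)^{1/3}\big).$$

Solving for $T$ gives the stated bound. ∎

### 4.2 Proof of Theorem 2

We need a version of Shearer's projection inequality [11] in which the covering sets may depend on the word. A *partial word* assigns letters to a subset of the coordinates.

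**Lemma 3.** Let $\mathcal U$ be a finite set of words on a common finite set of coordinates, and fix $J$ partial words. Suppose that each word of $\mathcal U$ agrees with some list of $k$ of these partial words whose domains cover every coordinate exactly $k/d$ times. Then $|\mathcal U|\le J^d$.

*Proof.* Let $U$ be uniform on $\mathcal U$. Let $p_i$ be the conditional probability of its realized $i$th letter given the earlier ones, so that $\prod_ip_i=1/|\mathcal U|$. For a partial word $j$, put

$$Z_j=\prod_{i\in\operatorname{dom}j}\frac{\mathbf 1[U_i=j_i]}{p_i}.$$

Given the earlier letters, each factor has conditional mean at most one. Hence $\mathbb EZ_j\le1$.

The product of the $Z_j$ over the list for $U$ equals $|\mathcal U|^{k/d}$. So $\sum_jZ_j\ge|\mathcal U|^{1/d}$ always holds. Taking expectations proves the claim. ∎

**Construction.** Write $d=d_1/d_0$ with integers $d_0\ge2$ and $d_1\ge2d_0$. Let $k=\binom{d_1}{d_0}\ge6$.

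For an alphabet $[n]$, a model is an assignment of letters to a $d_0$-element subset of $[d_1]$. Two models are *compatible* if their domains differ and they agree on the overlap. A placement of size $k$ is *consistent* if its models are pairwise compatible. It then contains each domain once and spells a word in $[n]^{d_1}$.

For each $n$ and each secret word, call a placement *marked* if it is consistent and spells the secret. Give every replica latency 1, with two exceptions:

- latency $3/2$ in a placement consisting of two incompatible models;
- latency $2$ in an unmarked placement of size $k$.

These profiles generate a class $\mathcal C$ with slowdown at most 2. Let $\mathsf h$ be binary entropy in nats. Choose $0<\xi\le1/(16k^2)$ with $12k^3\mathsf h(4\xi)\le\tau$. Put $\zeta=\xi/k^2$ and $\alpha=2-\zeta$.

**Lower bound.** Take a generator with a uniformly random secret, and scale it by $1/(2k)$. Here $J=kn^{d_0}$. At size $k$, marked placements cost $1/2$ and all others cost 1.

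Each run tests at most one secret. After $N$ runs, the output is therefore marked with probability at most $(N+1)/n^{d_1}$. For $\varepsilon=\zeta/4$, success requires $N+1\ge\zeta n^{d_1}/2=\Omega(J^d)$.

**Upper bound.** We must handle every mixture of relabeled generators. A nonzero profile has the form $\Lambda\,\mathbb E_\omega[c^\omega\circ\varphi^\omega]$, where $\Lambda>0$ and each $c^\omega$ is a generator. Compatibility, consistency and marking are now events depending on $\omega$.

At sizes below $k$, every placement is within $3/2\le\alpha$ of optimal. At size $k$,

$$f(x)=\Lambda k\big(2-\Pr[x\text{ marked}]\big).$$

Let $x^*$ be optimal. If it is marked with probability below $1-\zeta$, every output suffices, because $\alpha(1+\zeta)\ge2$. Assume otherwise. Since $\alpha\ge7/4$, it is enough to find a placement that is marked with probability at least $1/4$.

*Step 1: the algorithm.* One standalone run reveals $\Lambda$. Running all pairs then reveals every compatibility probability.

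Call a placement of size $k$ a *candidate* if the incompatibility probabilities of its pairs sum to at most $\xi$. A candidate is consistent with probability at least $1-\xi$, and $x^*$ is a candidate. For two candidates, define

$$R(x,x')=k(k-1)-\#\{(l,l'):x_l\text{ is compatible with }x'_{l'}\}.$$

The mean of $R$ is known from the pair runs, and $|R|\le k^2$. Suppose that both placements are consistent. Then $R=0$ if their words agree. Otherwise $R\ge1$, since each coordinate lies in at least two domains.

Say that $\omega$ *separates* $x$ and $x'$ if both are consistent and their words differ. Inconsistent outcomes contribute at most $2\xi k^2\le1/8$ to $\mathbb ER$ in absolute value. Therefore

$$\Pr[\text{separated}]-\tfrac18\ \le\ \mathbb ER\ \le\ k^2\Pr[\text{separated}]+\tfrac18.\tag{6}$$

Choose a maximal set $\mathcal N$ of candidates in which distinct members have $\mathbb ER\ge1/2$. Run every member and return the best. If $\mathcal N$ is empty, return any placement of size $k$.

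*Step 2: correctness.* If $x^*\notin\mathcal N$, some $x\in\mathcal N$ has $\mathbb ER(x,x^*)<1/2$. By (6), this $x$ is marked with probability at least $1-\zeta-\xi-5/8\ge1/4$.

*Step 3: the size of $\mathcal N$.* By (6), distinct members are separated with probability at least $1/(4k^2)$. Draw $m=\lceil12k^3\ln J\rceil$ independent samples of $\omega$. The probability that some pair is never separated is at most

$$J^{2k}e^{-m/(4k^2)}<1/2.$$

By Markov's inequality, with probability at least $1/2$ the members have on average at most $2\xi m$ inconsistent samples. Fix samples that separate all pairs and satisfy this bound.

At least half of the members are inconsistent on at most $4\xi m$ samples. Group these members by their set of inconsistent samples. There are at most $e^{m\mathsf h(4\xi)}$ groups.

Within one group, concatenate each member's words over the consistent samples. The resulting long words are distinct. Each catalog model $j$ defines a partial long word through its images $\varphi^\omega(j)$. The $k$ models of a member agree with its long word and cover each coordinate exactly $\binom{d_1-1}{d_0-1}=k/d$ times. By Lemma 3, the group has at most $J^d$ members.

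Thus $|\mathcal N|\le2e^{m\mathsf h(4\xi)}J^d=O(J^{d+\tau})$. The $O(J^2)$ pair runs are also within this bound. ∎

### 4.3 Proof of Theorem 3

We bound both quantities by $O(\sqrt{LJHT}+\rho T)$. The choices of $\rho$ then give the theorem. Costs and violations are $O(1)$ per slot, so the theorem is trivial if $T\le LJ$. The bound is also trivial if $\beta|\mathcal A|>1$, since then $T=O(LJH)$.

Assume $\beta|\mathcal A|\le1$. Then

$$p\ge\beta/2,\qquad m+\beta\le2p,\qquad\|p-m\|_1=O(\beta J),\qquad\eta\le1/5.$$

**Mean of the estimate.** Condition on the past. The mean of (2) is

$$\ell(s,j)=e(s)+\sum_b\pi_bF_b(y^s)+w_j-\langle w,y^s\rangle+sa_j,\qquad w_j=\sum_q\theta_qG_q(j;y^s).$$

These entries are $O(1)$. The server's expected cost would be exactly $\langle\ell,p\rangle$ if patterns were drawn from $\pi$. Drawing them from $\nu$ changes it by $O(\rho)$.

By (1), the inner product of $\ell$ with the encoding of any placement $x$ is at most $\alpha f(x)$ plus the side cost of $x$. Hence

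$$\mathrm{Reg}_\alpha\le\mathbb E\sum_t\langle\hat\ell_t,\widetilde M_t-M_t^*\rangle+O(\beta JT+\rho T).\tag{7}$$

**Size of the estimate.** From (2),

$$|\hat\ell(s,j)|\le1+\frac{\mathbf 1[s\text{ selected}]}{z_s}\,h_b\Big(1+\frac{\mathbf 1[j\in X]}{y^s_j}\Big)\le1+\frac{4H}\beta .$$

Thus $\eta\|\hat\ell_t\|_\infty\le1$. Given $s$ and $b$, model $j$ appears with probability at most $ky^s_j$. Also $\mathbb Eh_b^2\le H(k+\|\omega\|_1)=O(H)$. Therefore $\mathbb E\hat\ell(s,j)^2=O(H/p(s,j))$, and

$$\mathbb E\sum_u(\widetilde M_{t,u}+\beta)\hat\ell_{t,u}^2=O(JH).\tag{8}$$

**The update.** The point $M_t^*$ is feasible in step 4. First-order optimality gives

$$\eta\langle\hat\ell_t,\widetilde M_{t+1}-M_t^*\rangle\le K(M_t^*,\widetilde M_t)-K(M_t^*,\widetilde M_{t+1})-K(\widetilde M_{t+1},\widetilde M_t).$$

Maximizing coordinate by coordinate, and using $e^{-z}-1+z\le z^2$ for $|z|\le1$, gives

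$$\eta\langle\hat\ell_t,\widetilde M_t-\widetilde M_{t+1}\rangle-K(\widetilde M_{t+1},\widetilde M_t)\le\eta^2\sum_u(\widetilde M_{t,u}+\beta)\hat\ell_{t,u}^2 .$$

The divergence $K$ is $\ln(2/\beta)$-Lipschitz in its first argument for the $\ell_1$ norm. The domain has $\ell_1$-diameter $O(1)$, and $\beta\ge1/(JT)$. The divergence differences therefore telescope to $O(L)$. With (7) and (8),

$$\mathrm{Reg}_\alpha\le O(L/\eta+\eta JHT+\rho T)=O(\sqrt{LJHT}+\rho T).$$

**Fit.** For $t\ge2$,

$$g_t(\widetilde M_t)=g_{t-1}(\widetilde M_t)+r_t-r_{t-1}\le r_t-r_{t-1}.$$

So $\sum_tg_t(\widetilde M_t)\le O(1)$ in every coordinate. The conditional mean of $M_t$ is within $O(\beta J+\rho)$ of $\widetilde M_t$ in $\ell_1$. Hence $\mathrm{Fit}=O(1+\beta JT+\rho T)$, as required. ∎

### 4.4 Proof of Theorem 4

**Upper bounds.** The first is trivial, and the second is Theorem 3.

For the third, take an in-size certificate $(\pi,\theta)$ at $\alpha_2$. Bounded slowdown gives $F_b\le\gamma F_{b'}$ for patterns of equal size. Mix the uniform distribution into $\pi$ with weight $\varepsilon$, and multiply $\theta$ by $1+\varepsilon\gamma$. The result is a self-probing certificate with ratio $(1+\varepsilon\gamma)\alpha_2$. This is at most $\alpha$ for small $\varepsilon$.

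**Lower bound for $\alpha<\alpha_1$.** Use Lemma 2 with all probes, and set $e(s')=\mathbf 1[s'\ne s]$. Under $c^0$, every slot costs at least $\alpha f^S(S)+\delta$. The coupling behind (5) gives regret at least $\delta T/2$ whenever $T\le\delta J^2/k^4$.

For the other two bounds, observations are independent signs with the prescribed means. Two such signs with means in $[0,1/2]$ that differ by at most $\lambda/2$ have relative entropy at most $\lambda^2$.

**Lower bound for $\alpha<\alpha_2$.** Choose a size $s$ with no in-size certificate, and apply Lemma 2 to the probes of size $s$. Scale its profiles by

$$\lambda=\lambda_0(J/T)^{1/3},\qquad\lambda_0\le1/2,$$

and again set $e(s')=\mathbf 1[s'\ne s]$.

Let $N_1$ count slots of the wrong size. Let $N_2$ count slots containing two distinct members of $S$. Against the comparator $S$, the regret of a slot under $\lambda c^S$ is

- at least $1/2$ if its size is wrong;
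- at least $\lambda\delta$ if neither count includes it;
- at least $-\lambda/2$ in all cases.

The total is thus at least $\lambda\delta T+N_1/4-\lambda N_2$.

Truncate the transcript just before the feedback of the first slot in which $N_1\ge4\lambda T$, if there is one. Let $Z$ be the value of $N_2$ on this transcript. Whether or not truncation occurs, the regret is at least $\lambda(\delta T-Z)$.

Under $\lambda c^0$, the transcript is independent of $S$. Observation laws differ only in slots counted by $Z$ and in wrong-size slots that meet $S$. By (4) and the chain rule, the relative entropy from this transcript to the one under $\lambda c^S$, averaged over $S$, is at most

$$k\lambda^2\Big(\frac{4\lambda Tk^2}J+\frac{Tk^4}{J^2}\Big)\le4k^3\lambda_0^3+k^5\kappa .$$

Pinsker's inequality now bounds the average of $\mathbb EZ/T$ under $\lambda c^S$ by

$$k^4\kappa+\sqrt{(4k^3\lambda_0^3+k^5\kappa)/2}.$$

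For small $\lambda_0$ and $\kappa$, this is at most $\delta/2$. Some $S$ therefore gives regret at least $\lambda\delta T/2=\Omega(J^{1/3}T^{2/3})$.

**Lower bound for every $\alpha$.** This is the usual bandit argument [9]. Take zero latency, $e(s)=(k-s)/k$ and $a_j=1/(2k)$. For one uniformly random model $j^*$, multiply $a_{j^*}$ by $1-\lambda$, where $\lambda=\sqrt{J/(8kT)}$.

The best placement consists of $k$ copies of $j^*$, and each slot without $j^*$ loses at least $\lambda/2$. In the unperturbed instance, a random model appears in at most $kT/J$ slots on average. By Pinsker's inequality, $j^*$ appears in at most $kT/J+T/4$ slots on average in the perturbed instance.

Since $J\ge1/\kappa$, this is at most $T/2$ for small $\kappa$. The regret is at least $\lambda T/4=\Omega(\sqrt{JT})$. ∎

**The middle regime occurs.** Let $k=2$, and generate a class from one profile on $\{0,1,2\}$. The standalone latencies are $2,1,1$. In a pair each replica has latency 2, except that both have latency 1 in the pair $(1,2)$.

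At $y=\mathbf e_0$ and $x=(1,2)$, all probes of size two have $D_q=0$, and both patterns cost 4. Hence $\alpha_2\ge2$.

Now let $\pi$ select two independent draws. Give weight 2 to the probe that forces and measures the first position, and weight 1 to the standalone probe. The left side of (1) becomes

$$4-2(\bar x_1y_2+\bar x_2y_1)+\bar x_0-y_0 .$$

This equals 3 for the pair $(1,2)$, which costs 2. It is at most 5 for every other pair, which costs 4. Size one always has a 1-certificate, so $\alpha_1\le3/2$.

## 5 Thresholds for concrete interference models

### 5.1 Models and results

Identify a placement with its vector $X$ of replica counts. For $|X|\le k-2$, define the interaction matrix

$$W_{jj'}(X)=f(X+\mathbf e_j+\mathbf e_{j'})-f(X+\mathbf e_j)-f(X+\mathbf e_{j'})+f(X).$$

Call a profile *convex* if all these matrices are positive semidefinite. Let $F(y)$ denote the expected latency of $s$ independent draws from $y$. Then $F(\bar x)$ is the cost of resampling $x$ with replacement.

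For $\mu>0$, let $\mathcal D_\mu$ consist of the convex profiles with $W_{jj'}\ge0$ and $W_{jj}\le2\mu f(j)$ everywhere.

Let $\mathcal W_p$ be generated by the profiles

$$c_l(x)=w_{x_l}\Big(\sum_{l'}w_{x_{l'}}\Big)^{d-1},\qquad w\ge0,\quad d\in[p].$$

This class allows any number of hidden resources, with unknown footprints and polynomial contention.

**Theorem 5.**

1. For the class of all profiles with slowdown at most $\gamma$, $\alpha_1=\gamma$.
2. For any class of convex profiles, $\alpha_1=\alpha_2$ is the least $\alpha\ge1$ such that $F(\bar x)\le\alpha f(x)$ always holds, or infinity if there is none. When finite, it is attained by self-probing certificates.
3. For $\mathcal D_\mu$, $\alpha_1=\alpha_2=1+\mu(1-1/k)$.
4. For $\mathcal W_p$ with integer $1\le p\le k$, $\alpha_1=\mathbb E[\mathrm{Bin}(k,1/k)^p]$.

Part 1 says that, given only a slowdown bound, no subquadratic method has a better worst-case ratio than ignoring interference. Convexity changes this considerably.

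For example, [1] reports latencies of 90, 94, 98, 102 and 114 ms for one to five copies of ResNet18. The totals $\psi(0),\dots,\psi(5)=0,90,188,294,408,570$ form a convex sequence. Let $k=5$, and suppose that each model uses an unknown set of resources, each following a multiple of this curve. Part 2 gives

$$\alpha_1=\max_{1\le o\le s\le5}\frac{\mathbb E\,\psi(\mathrm{Bin}(s,o/s))}{\psi(o)}=\frac{424.3072}{408}<1.04.$$

The slowdown bound alone gives $114/90\approx1.27$.

For $\mathcal D_\mu$ at large capacity, even profiling all pairs or triples gains little.

**Theorem 6.** For every $\mu>0$ and $1\le\alpha<1+\mu$, there is an integer $m$ such that $\mathrm{ex}(\mathcal D_\mu,\alpha)\ge k/m^2$ for all $k\ge m^2$.

### 5.2 Proof of Theorem 5

**Part 1.** Take any $\pi$, and give the standalone probe weight $\gamma s$. Since $F_b(y)\le\gamma s\sum_jy_jf(j)$, the left side of (1) is at most $\gamma f^{\rm solo}(x)\le\gamma f(x)$.

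Conversely, take $N$ disjoint groups of $k$ models. Give each replica latency $\gamma$ in placements of size $k$ that are not a whole group, and latency 1 otherwise. Let $y$ be uniform, and average (1) over a uniformly random group $x$.

The terms $D_q$ average to zero. Every pattern produces a whole group with probability at most $1/N$. Hence $\alpha\ge\gamma-(\gamma-1)/N$ for every $N$.

**Part 2.** Size one is trivial, so let $s\ge2$. If $\sum_jv_j=0$, the second derivative of $F$ in direction $v$ is

$$s(s-1)\,\mathbb E\,v^\top W(Z)v\ge0,$$

where $Z$ consists of $s-2$ independent draws. So $F$ is convex on the simplex, and

$$F(y)+\langle\nabla F(y),\bar x-y\rangle\le F(\bar x).$$

For the pattern $b$ with singleton blocks, $\partial_jF=s\sum_lG_{b,\{1\},l}(j;y)$. This gives a self-probing certificate at the stated ratio.

Conversely, the same convexity holds for any subset of the positions when the others are fixed. By Jensen's inequality, splitting a block into independent draws cannot increase the expected cost. Thus $F_b\ge F$ for every $b$ of size $s$. Taking $y=\bar x$ in (1) gives $F(\bar x)\le\alpha f(x)$.

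**Part 3.** Draw the positions independently, giving position $l$ the law $q_l=(1-t)\bar x+t\mathbf e_{x_l}$. Let $\Phi(t)$ be the expected latency. Then $\Phi(0)=F(\bar x)$ and $\Phi(1)=f(x)$.

Put $v_{ll'}=\mathbf e_{x_l}-\mathbf e_{x_{l'}}$. We have $dq_l/dt=\frac1s\sum_{l'}v_{ll'}$ and $q_{l'}-q_l=-tv_{ll'}$. Differentiate the symmetric multilinear expression for $\Phi$, and pair the terms $(l,l')$ and $(l',l)$. This gives

$$\Phi'(t)=-\frac ts\sum_{l<l'}\mathbb E\,v_{ll'}^\top W(Z_{ll'})\,v_{ll'},$$

where $Z_{ll'}$ consists of the other positions. Each quadratic form is at most $2\mu(f(x_l)+f(x_{l'}))$. Integrating,

$$F(\bar x)-f(x)\le\mu(1-1/s)f^{\rm solo}(x).$$

The entries of $W$ are nonnegative, so $f^{\rm solo}\le f$. The resampling ratio is therefore at most $1+\mu(1-1/k)$. It equals this value for $f(X)=|X|+\mu\sum_jX_j(X_j-1)$ at $k$ distinct models. Part 2 completes the proof.

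**Part 4.** Consider a generator of degree $d\ge2$, and put $m_i=\sum_jy_jw_j^i$. Expand the $d$th power over partitions $\Pi$ of $[d]$:

$$F(y)=\sum_\Pi(s)_{|\Pi|}\prod_{C\in\Pi}m_{|C|},$$

where $(s)_r$ is the falling factorial. Hölder's inequality gives

$$m_i\le m_1^{(d-i)/(d-1)}m_d^{(i-1)/(d-1)}.$$

For $r=|\Pi|$ and $t=(r-1)/(d-1)$, it follows that

$$s^r\prod_Cm_{|C|}\le(sm_1)^{dt}(sm_d)^{1-t}\le t(sm_1)^d+(1-t)sm_d .$$

Hence $F\le\Psi_d:=\lambda_d(sm_1)^d+\lambda_d'sm_d$. The coefficients are nonnegative, depend only on $s$ and $d$, and satisfy

$$\lambda_d+\lambda_d'=\sum_\Pi\frac{(s)_{|\Pi|}}{s^{|\Pi|}}=\mathbb E[\mathrm{Bin}(s,1/s)^d]\le\mathbb E[\mathrm{Bin}(k,1/k)^p].$$

For $d=1$, take $\Psi_1=F$, with $\lambda_1+\lambda_1'=1$. Each $\Psi_d$ is convex. At $y=\bar x$ we have $sm_d\le(sm_1)^d=f(x)$. Thus

$$F(y)+\langle\nabla\Psi_d(y),\bar x-y\rangle\le\Psi_d(\bar x)\le(\lambda_d+\lambda_d')f(x).$$

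It remains to produce $\nabla\Psi_d$ with one choice of probe weights that works for all generators. For $u\in\mathbb N^p$ with $|u|\le p\le k$, deploy $u_1$ copies of $j$ and, for each $i\ge2$, $u_i$ copies of an independent $Y_i\sim y$. The expected latency is

$$\mathbb E\Big(u_1w_j+\sum_{i\ge2}u_iw_{Y_i}\Big)^d .$$

This is a sum of probe values if $u_1>0$, and is independent of $j$ otherwise.

The coefficients of a polynomial of degree at most $p$ are fixed linear combinations of its values at these points $u$. For $d'\in[p]$, the coefficients of $u_1^{d'}$ and $u_1\cdots u_{d'}$ are, respectively,

$$\mathbf 1[d=d']\,w_j^d\qquad\text{and}\qquad\mathbf 1[d=d']\,d!\,w_jm_1^{d-1}.$$

A fixed combination of these equals $\partial_j\Psi_d$ on every generator. Terms independent of $j$ vanish against $\bar x-y$, so we obtain (1).

For the converse, give each of $k$ models a private resource of degree $p$, so that $f(X)=\sum_jX_j^p$. This profile is convex. Take $x=(1,\dots,k)$ and $y=\bar x$. Then $f(x)=k$, while every pattern of size $k$ costs at least $F(\bar x)=k\,\mathbb E[\mathrm{Bin}(k,1/k)^p]$. ∎

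### 5.3 Proof of Theorem 6

For $k\ge m^2$, put

$$h=\lfloor k/m^2\rfloor,\qquad\mu'=\frac{\mu}{1+2/m},\qquad\chi(u)=\frac{(u-hm)_+^2}{k}.$$

For a $k$-element set $S$ and $i\in[m]$, let $u_i(X)=\sum_{j\in S}\min\{X_j,i\}$. Define

$$f^0(X)=|X|+\mu'\Big[\sum_jX_j(X_j-1)+\frac{|X|(|X|-1)}k\Big],\qquad f^S=f^0-\frac{\mu'}m\sum_{i=1}^m\chi(u_i).$$

Split each total equally among the replicas. All standalone latencies equal 1.

**Membership in $\mathcal D_\mu$.** The interaction matrix of $f^0$ is $\mu'(2\,\mathrm{Id}+\frac2k\mathbf 1\mathbf 1^\top)$. On the relevant range, the forward differences satisfy $0\le\Delta\chi\le2$ and $0\le\Delta^2\chi\le2/k$.

Let $E=\{j\in S:X_j<i\}$. The interaction matrix of $-\chi(u_i)$ is $-\Delta^2\chi(u_i)\mathbf 1_E\mathbf 1_E^\top$, except that the diagonal entries with $X_j=i-1$ are raised to $\Delta\chi(u_i)$.

Since $|E|\le k$, the matrix of $f^S$ is positive semidefinite and entrywise nonnegative. Each $j$ satisfies $X_j=i-1$ for at most one $i$, so the diagonal is at most $\mu'(2+2/k+2/m)\le2\mu$. Nonnegative interactions also give $f^S\ge|X|$. Thus $f^0$ and $f^S$ lie in $\mathcal D_\mu$.

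**The gap.** For every $X$ of size $k$,

$$f^0(X)\ge k\big(1+\mu'(1-1/m)\big),\qquad f^S(S)\le k+2\mu'hm\le k(1+2\mu/m).$$

The ratio of these bounds tends to $1+\mu$ as $m$ grows. Fix $m$ so that it exceeds $\alpha$.

The two profiles agree on placements with at most $h$ distinct members of $S$. For random $S$, a fixed placement has more than $h$ with probability at most $2^k(k/J)^{h+1}$. After scaling, the coupling behind (5) gives $Q(J,\varepsilon)=\Omega(J^{h+1})$ for small $\varepsilon$. Since $h+1>k/m^2$, the theorem follows. ∎

## 6 Related work

### 6.1 Interference and congestion

Ji et al. [1] supply the setting, the posterior linear model and the measurements used above. Xu et al. [12] provision GPUs with an explicit interference model.

When the resources are known, Makarychev and Sviridenko [13] obtain Poisson-moment approximation ratios. Paccagnan and Gairing [14] prove tight NP-hardness for congestion games, with Bell numbers as the thresholds for polynomial costs. Theorem 5(4) tends to the same numbers as $k$ grows. It differs in being an unconditional threshold at finite capacity, with hidden resources.

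Obtaining convexity from random sampling is due to Dughmi, Roughgarden and Yan [15], and Dughmi [16] used sampling with replacement for this purpose. The moment bound in Section 5.2 is of Rosenthal type [17].

### 6.2 Query complexity and online learning

Nemhauser and Wolsey [3] relate query budgets to submodular approximation ratios by hiding a good set. Vondrák [4] develops the symmetry-gap method. Our hiding arguments follow this line.

The closest work in method is that of Chen et al. [5]. They show that first-order comparison inequalities are dual to balanced hard instances, and so determine the polynomial-query threshold for non-monotone DR-submodular maximization. Lemma 1 rests on the same principle. The idea of turning the failure of a relaxation into a matching lower bound also appears in Raghavendra [18].

Linearization as a sufficient condition is due to Pedramfar and Aggarwal [7]. Quinn and Aggarwal [8] estimate linearizations from feasible probes and obtain $T^{2/3}$ regret. Theorem 3 is an upper bound of this kind. The distinction between $\alpha_1$ and $\alpha_2$ parallels the one between independent-set queries and base queries in [6].

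Chen, Han and Wang [2] prove rates $\widetilde\Theta(\sqrt{J^dT})$, with integer $d$, for exact regret under a known link function. Their hard instances are also obtained by duality. Foster et al. [19] give a general complexity measure for adversarial decision making. The three regimes of Theorem 4 resemble those of finite partial monitoring [20]. The projection construction in Theorem 2 is related to the fractional-cover bounds for joins in [21].

### 6.3 Research gap

| Work | Cost class | Ratios | Main conclusion |
|---|---|---|---|
| [1] | Exogenous linear | Exact | Regret and fit upper bounds |
| [2] | Known function of a sum | Exact | Integer exponents of $J$ |
| [5, 6] | Specific submodular classes | Threshold | Polynomial versus exponential queries |
| [7, 8] | Linearizable classes | Certified ratio | Sufficient conditions |
| This paper | Every class in Definition 1, fixed $k$ | All | Criterion for exponent at most one, and the closure of the set of exponents |

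To our knowledge, earlier work does not give a linear–quadratic gap for arbitrary classes, or show that the exponents are dense above it.

## 7 Conclusion and future work

For fixed capacity, equal-sized replicas and any class in Definition 1, a linear latency model attains every ratio that is attainable with subquadratic profiling. Its coefficients are fixed combinations of observed latencies. The intervals $(0,1)$ and $(1,2)$ are the only gaps among profiling exponents.

Several questions remain open. The general certificates come from an existence argument, and their constants depend on the class and on $k$. Theorem 2 lets the capacity vary, so it does not identify the exponents available at one fixed $k\ge3$. Theorem 4 does not settle the rate at $\alpha=\alpha_2$ for general classes. It would also be useful to extend the gap to unequal memory sizes and to placements that forbid repeated models.

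## References

1. Ji M, Zhao H, Jiao L, et al. Learning to schedule: interference-aware optimization for edge AI inference on shared GPUs. Sci China Inf Sci, manuscript for review
2. Chen X, Han Y, Wang Y. Adversarial combinatorial bandits with general non-linear reward functions. In: Proceedings of ICML, 2021. arXiv:2101.01301
3. Nemhauser G L, Wolsey L A. Best algorithms for approximating the maximum of a submodular set function. Math Oper Res, 1978, 3: 177–188
4. Vondrák J. Symmetry and approximability of submodular maximization problems. SIAM J Comput, 2013, 42: 265–304
5. Chen S, Gao Y, Lin K, et al. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790
6. Pedramfar M, Aggarwal V. The origin matters: optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940
7. Pedramfar M, Aggarwal V. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. In: Proceedings of NeurIPS, 2024. arXiv:2405.00065
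8. Quinn C J, Aggarwal V. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992
9. Auer P, Cesa-Bianchi N, Freund Y, et al. The nonstochastic multiarmed bandit problem. SIAM J Comput, 2002, 32: 48–77
10. Herbster M, Warmuth M K. Tracking the best linear predictor. J Mach Learn Res, 2001, 1: 281–309
11. Chung F R K, Graham R L, Frankl P, et al. Some intersection theorems for ordered sets and graphs. J Combin Theory Ser A, 1986, 43: 23–37
12. Xu F, Xu J, Chen J, et al. iGniter: interference-aware GPU resource provisioning for predictable DNN inference in the cloud. IEEE Trans Parallel Distrib Syst, 2023, 34: 812–827
13. Makarychev K, Sviridenko M. Solving optimization problems with diseconomies of scale via decoupling. J ACM, 2018, 65(6)
14. Paccagnan D, Gairing M. In congestion games, taxes achieve optimal approximation. In: Proceedings of ACM EC, 2021. arXiv:2105.07480
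15. Dughmi S, Roughgarden T, Yan Q. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In: Proceedings of STOC, 2011
16. Dughmi S. A truthful randomized mechanism for combinatorial public projects via convex optimization. In: Proceedings of ACM EC, 2011
17. Ibragimov R, Sharakhmetov S. The best constant in the Rosenthal inequality for nonnegative random variables. Statist Probab Lett, 2001, 55: 367–376
18. Raghavendra P. Optimal algorithms and inapproximability results for every CSP? In: Proceedings of STOC, 2008
19. Foster D J, Rakhlin A, Sekhari A, et al. On the complexity of adversarial decision making. In: Proceedings of NeurIPS, 2022
20. Bartók G, Foster D P, Pál D, et al. Partial monitoring: classification, regret bounds, and algorithms. Math Oper Res, 2014, 39: 967–997
21. Atserias A, Grohe M, Marx D. Size bounds and query plans for relational joins. SIAM J Comput, 2013, 42: 1737–1767
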